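\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bP}{\bar{P}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\bG}{\bar{G}}
\newcommand{\bR}{\bar{R}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\bpi}{\bar{\pi}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Mrev}{\mathcal{M}_{\textnormal{irr,rev}}}
\newcommand{\Distance}{\textnormal{Distance}}
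\newcommand{\dTV}{d_{\textnormal{TV}}}
\DeclareMathOperator{\diag}{diag}

\title{Instance-Optimal Identity Testing of Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study identity testing of reversible Markov chains from one trajectory, under the distance of \citet{ddg}, and ask how long the trajectory must be for a given reference chain. \citet{fw} showed that $\tO(1/(\eps^4\bpi_\star))$ steps suffice if the two stationary distributions agree up to a relative error of $\eps/2$. We replace their bound with an efficiently computable parameter of the reference chain, the detection time. On $d$ states the new bound is at most $\tO(d/\eps)$, and it is often polylogarithmic in $d$. In place of the closeness assumption we need only a lower bound on the unknown stationary probabilities, which enters polylogarithmically. We also prove a lower bound that matches, up to polylogarithmic factors in the length and in $\eps$, for the lazy random walk on every regular graph and on every graph of bounded degree. On the cycle, for example, the sample complexity is $\tilde\Theta(\min\{\eps^{-4/3},\sqrt d/\eps\})$.
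\end{abstract}

\section{INTRODUCTION}

An identity tester receives the description of a reference model and must decide whether the data came from this model or from one that is $\eps$-far from it. For iid data on $d$ symbols and the total variation distance, the hardest reference requires $\Theta(\sqrt d/\eps^2)$ samples. \citet{vv} refined this by giving nearly matching bounds for each individual reference.

In the Markovian version of the problem the reference is a transition matrix $\bP$ and the data is one trajectory of an unknown chain $P$. The tester can neither choose the initial state nor restart the chain. We ask, in this setting, how many steps each individual $\bP$ requires.

\section{RELATED WORK AND MOTIVATION}

\citet{ddg} introduced the distance that we use (Definition~\ref{def:dist}). For symmetric chains they gave a tester whose cost involves the hitting time, and a worst-case lower bound of $\Omega(d/\eps)$. \citet{cb} removed the hitting time and obtained $\tO(d/\eps^4)$. \citet{fw} extended this to reversible chains, with the bound $\tO(1/(\eps^4\bpi_\star))$, where $\bpi_\star\le1/d$ is the least stationary probability of $\bP$. They assumed that the stationary distributions satisfy $\|\pi/\bpi-\mathbf 1\|_\infty\le\eps/2$, and asked whether this can be avoided. Theirs is the result closest to ours. \citet{ww} recovered its rate, under further assumptions, by reduction to the symmetric case. Recently, \citet{bkw} showed that a chain with a known set of $M$ possible transitions can be learned under the same notion of distance from $\tO(M/\eps)$ steps.

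Bounds adapted to the instance are known for other formulations. \citet{wk} and \citet{cdl} use the infinity norm, under which every state has to be visited. \citet{sethi} study sequential tests against a fixed alternative and attain optimality as the error probability tends to zero.

The upper bounds listed above for the distance of \citet{ddg} are at least $d$ for every reference chain. Yet two chains that are far apart under this distance must differ wherever a trajectory stays for a long time. One may therefore hope to test without exploring the state space, at a cost governed by how often the chain revisits its own past.

\section{MAIN CONTRIBUTION}

We associate with a reversible chain $\bP$ and a time scale $\ell\approx1/\eps$ a number $\cT(\bP,\ell)$, the \emph{detection time} (Definition~\ref{def:T}). It is built from the Green function
$$\bG_m(i)=\sum_{t\ge0}(1-1/m)^t\bP^t(i,i).$$
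Our first result says that the detection time suffices, for every reversible reference.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Let $\bP$ be an irreducible and reversible Markov chain, let $\eps\in(0,1)$ and $p\in(0,\bpi_\star]$, and put $L=\lceil C_0\log\frac{2}{\eps p}\rceil$. There is a polynomial time algorithm that reads a trajectory of length
$$L^{74}\,\cT\big(\bP,L^{19}\lceil1/\eps\rceil\big)$$
and distinguishes $P=\bP$ from $\Distance(P,\bP)\ge\eps$ with probability at least $9/10$. This holds for every initial state and every irreducible and reversible $P$ with $\pi_\star\ge p$.
\end{theorem}

The converse involves the \emph{distortion}
$$\kappa=\sup_{m\ge1}\;\max_{\bP(i,j)>0}\frac{\bG_m(j)/\bpi(j)}{\bG_m(i)/\bpi(i)}.$$
The \emph{lazy walk} on a connected simple graph stays in place with probability $1/2$ and otherwise moves to a uniformly chosen neighbour.

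\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $\bP$ be irreducible and reversible with $\frac12\le\bP(i,i)\le\frac34$ for all $i$, and let $\ell\ge2$ be an integer. Any algorithm that distinguishes $P=\bP$ from $\Distance(P,\bP)\ge c_0/\ell$ with probability at least $3/5$ from every initial state needs at least
$$c_0\,\cT(\bP,\ell)/\kappa$$
steps. This is so even if $P$ is known to be reversible with $\pi=\bpi$ and $\frac12\bP\le P\le\frac32\bP$ entry-wise. If $\bP$ is the lazy walk on a regular graph, the bound holds with $1$ in place of $\kappa$.
\end{theorem}

For vertex-transitive graphs the two theorems reduce to a single formula. Here and below, the tilde hides powers of $L$.

\begin{corollary}\label{cor:trans}
Let $\bP$ be the lazy walk on a vertex-transitive graph of degree $\Delta$, and let $\eps\le c_0/2$. The sample complexity of the problem in Theorem~\ref{thm:upper} is
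$$\tilde\Theta\big(\min\{m:\ m\,\bG_m\ge\Delta/\eps^2\}\big).$$
In particular, if each point of $\mathbb Z_d$ is joined to the points within distance $k<d/2$, it is
$$\tilde\Theta\Big(\min\Big\{\frac k{\eps^2},\ \Big(\frac k\eps\Big)^{4/3},\ \frac{\sqrt{kd}}\eps\Big\}\Big).$$
\end{corollary}

\begin{remark}
Several comments are in order.
\begin{enumerate}
\item Under the hypothesis of \citet{fw} one may take $p=\bpi_\star/2$. Since $\cT(\bP,\ell)=\mathcal O(d\ell)$ (Proposition~\ref{prop:T}), Theorem~\ref{thm:upper} improves their bound, up to logarithms, for every reference chain. On the cycle it replaces $\tO(d/\eps^4)$ by $\tO(\min\{\eps^{-4/3},\sqrt d/\eps\})$.
\item The stationary distributions need not be close. The ratio $\pi/\bpi$ may be polynomially large or small at no cost in the rate.
\item Let $m^\star(\eps)$ be the optimal length for a reference as in Theorem~\ref{thm:lower}. Our algorithm uses $\mathcal O(\kappa L^{74})\,m^\star(\eps/L^{20})$ steps, and this is what we mean by instance optimality. The bounds of \citet{vv} also use two different proximity parameters, though theirs differ only by a constant factor.
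\item The factor $\kappa$ disappears for lazy walks on regular graphs and on graphs of bounded degree, and for chains with a transitive symmetry group (Proposition~\ref{prop:T}). The hard alternatives have $\pi=\bpi$, so the lower bound also applies to the problem of \citet{fw}. For other references with large $\kappa$, or without the condition on $\bP(i,i)$, we do not claim optimality.
\item The exponents of $L$ were chosen to keep the proofs simple and have not been optimized.
\end{enumerate}
\end{remark}

\section{PRELIMINARIES}

Let $\Mrev$ be the set of irreducible and reversible transition matrices on $[d]=\{1,\dots,d\}$. For $P\in\Mrev$ we write $\pi$ for the stationary distribution, $\pi_\star$ for its least entry, and $Q(i,j)=\pi(i)P(i,j)$. Objects that belong to $\bP$ carry a bar. Norms and inner products are those of $L_2(\pi)$, or of $L_2(\bpi)$ when only $\bP$ is involved. The indicator of a state $i$ is $\delta_i$. For an interval $I$ of integers, $N_I(i)$ is the number of $t\in I$ with $X_t=i$. The letters $c,C$ denote positive universal constants that may change from line to line.

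\paragraph{Dirichlet forms and Green functions.}
For $m\in\mathbb N$ put
\begin{gather*}
\cE(f)=\frac12\sum_{i,j}Q(i,j)(f(i)-f(j))^2,\qquad \cE_m(f)=\Big(1-\frac1m\Big)\cE(f)+\frac{\|f\|^2}m,\\
G_m(i)=\sum_{t\ge0}(1-1/m)^tP^t(i,i),\qquad R_m(i)=G_m(i)/\pi(i).
\end{gather*}
Since $\cE_m$ is the quadratic form of the positive definite operator $I-(1-1/m)P$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var}
R_m(i)=\max_{f\ne0}f(i)^2/\cE_m(f).
\end{equation}
This identity needs neither irreducibility nor normalization of the reversing measure $\pi$. We have $1\le G_m\le m$, and $G_m$ is nondecreasing in $m$. By \eqref{eq:var}, $G_m/m$ is nonincreasing.

A \emph{lifetime of mean $m$} is a random variable $\zeta$, independent of the chain, with $\PP(\zeta>t)=(1-1/m)^t$. Starting from $i$, the count $N_{[0,\zeta)}(i)$ is geometric on $\{1,2,\dots\}$ with mean $G_m(i)$. It is therefore at most $x$ with probability at most $x/G_m(i)$. From $\PP(\zeta\le m)\ge1/2$ and $\PP(\zeta\ge m)\ge1/3$ we obtain, for all $i,j$ and $\beta>0$,
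\begin{equation}\label{eq:visits}
\PP_i\big(N_{[0,m)}(i)\le\beta G_m(i)\big)\le2\beta,\qquad \EE_jN_{[0,m)}(i)\le3G_m(i).
\end{equation}

\paragraph{The distance.}
Let $\sqrt{P\circ\bP}$ be the entry-wise geometric mean, and let $\rho$ denote the spectral radius.

\begin{definition}\label{def:dist}
$\Distance(P,\bP)=1-\rho\big(\sqrt{P\circ\bP}\big)$.
\end{definition}

We relate it to the squared Hellinger distances between rows,
$$h(i)=\frac12\sum_j\Big(\sqrt{P(i,j)}-\sqrt{\bP(i,j)}\Big)^2.$$
The next lemma is proved in Appendix~\ref{app:dist}.

\begin{lemma}\label{lem:dist}
Let $P,\bP\in\Mrev$.
\begin{enumerate}[(1)]
\item For every $f$ we have $\Distance(P,\bP)\|f\|^2\le7(\cE(f)+\langle hf,f\rangle)$.
\item If $\pi=\bpi$ and $P\ge\bP/2$, then $\Distance(P,\bP)\ge\min_{\|f\|=1}\{\frac12\bE(f)+\langle hf,f\rangle\}$.
\end{enumerate}
\end{lemma}

\paragraph{The detection time.}
The following quantities depend on the reference chain alone.

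\begin{definition}\label{def:T}
Let $\bP\in\Mrev$ and $m,\ell\in\mathbb N$. For $w\in\{1,2,4,\dots\}$ put
$$v_w(i)=\sum_j\min\Big\{\bP(i,j),\frac1{w\bG_m(i)}\Big\},\qquad s_w(i,T)=\EE_i\prod_{t=0}^{T-1}\big(1-v_w(X_t)\big),$$
where $(X_t)$ follows $\bP$. Let $\omega(i)$ be the least such $w$ with $s_w(i,\ell)\ge1/2$. Let
$$\Lambda(m,\ell)=\min_{\|f\|=1}\Big\{\bE(f)+\sum_i\frac{\bpi(i)f(i)^2}{\ell\,\omega(i)}\Big\}$$
be the least eigenvalue of $I-\bP+\diag(1/(\ell\omega))$. The \emph{detection time} is
$$\cT(\bP,\ell)=\min\{m:\ m\Lambda(m,\ell)\ge1\}.$$
\end{definition}

The intuition is as follows. A visited state is seen about $\bG_m(i)$ times, so $\omega$ roughly counts the new matrix entries that the walk meets per $\ell$ steps. In $m$ steps it meets $\omega m/\ell$ entries and collects a signal of size $m/\ell$. A $\chi^2$ test needs the signal to exceed the square root of the number of entries, which means $m\ge\ell\omega$. The eigenvalue accounts for the variation of $\omega$ over the state space.

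\paragraph{Concentration.}
We use versions of three standard tools: the operator method (cf.\ \citealp{gillman}), martingale tail bounds (cf.\ \citealp{freedman}), and the forward--backward decomposition of \citet{lz} in the discrete form of \citet{npss}. Proofs are included in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:fk}
Let $P\in\Mrev$ and let $V:[d]\to\mathbb R$ satisfy $\langle Vf,f\rangle\le\cE(f)$ for all $f$. For a stationary trajectory, an interval $I$ and $L>0$,
$$\PP\Big(\sum_{t\in I}V(X_t)\ge L\Big)\le e^{1-L}.$$
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $(Y_t)$ be a finite adapted sequence with $|Y_t|\le B$, and let $0<\lambda\le1/(2B)$. With probability at least $1-4e^{-L}$,
$$\Big|\sum_t(Y_t-\EE_{t-1}Y_t)\Big|\le\lambda\min\Big\{\sum_tY_t^2,\sum_t\EE_{t-1}Y_t^2\Big\}+\frac L\lambda,$$
where $\EE_{t-1}$ is the conditional expectation given the past. In particular, if $Y_t\ge0$, then with this probability each of $\sum_tY_t$ and $\sum_t\EE_{t-1}Y_t$ is at most twice the other plus $2BL$.
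\end{lemma}

In a stationary reversible trajectory, the law of $X_{t-1}$ given $X_t,X_{t+1},\dots$ is $P(X_t,\cdot)$. We may therefore apply Lemma~\ref{lem:mart} \emph{backward} in time as well as forward.

\begin{lemma}\label{lem:max}
Let $P\in\Mrev$ and $T\in\mathbb N$.
\begin{enumerate}[(1)]
\item A stationary trajectory satisfies $\EE\max_{t\le T}(f(X_t)-f(X_0))^2\le32T\cE(f)$ for every $f$.
\item Let $f\ge0$, $\|f\|=1$, $X_0\sim\pi f^2$ and $\tau=\min\{t:f(X_t)<f(X_0)/2\}$. Then
$$\PP(\tau\le T)\le128T\cE(f),\qquad\PP(X_t=i,\ t<\tau)\le4\pi(i)f(i)^2.$$
\end{enumerate}
\end{lemma}

\section{LOCALIZATION AND EPISODE ANALYSIS}\label{sec:loc}

Like \citet{cb} and \citet{fw}, we test in a part of the state space where the trajectory happens to stay. However, we do not wait for the chain to mix in this part or to cover it. We show that many short stretches of the trajectory each carry a signal, and that one statistic adds these signals up.

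Throughout this section we are in the setting of Theorem~\ref{thm:upper}, and
$$\ell_0=\lceil1/\eps\rceil,\qquad\ell_1=L^{17}\ell_0,\qquad\ell=L^{19}\ell_0,\qquad n=L^{72}\cT(\bP,\ell).$$
The functions $v_w,s_w,\omega$ are those of Definition~\ref{def:T} with $m=n$, and $w$ ranges over the powers of two in $[1,4d\ell]$. We take $C_0$ large, so that $L$ exceeds any universal constant that we need. By Proposition~\ref{prop:T}, whose proof does not use this section, the numbers $d$, $1/p$, $\ell$ and $L^2n$ are then at most $e^{L/100}$. In particular, $w$ takes at most $L$ values.

We write \emph{w.h.p.} for ``with probability $1-\mathcal O(e^{-L/2})$, from every initial state''. Replacing a stationary start by a fixed one multiplies probabilities by at most $1/p$. Hence the conclusions of Lemmas~\ref{lem:fk} and~\ref{lem:mart}, forward or backward, hold w.h.p. By a union bound they hold w.h.p.\ simultaneously over up to ten indices, such as states, times and $w$, each taking at most $e^{L/100}$ values. We use this without further comment.

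\subsection{Regions and episodes}

\begin{definition}\label{def:episode}
Fix $w$. For $0\le k\le L$ put
$$U_k=\Big\{i:\ s_w(i,\ell-k\ell_1)\ge\frac12-\frac k{4L}\Big\},\qquad T_k=(2k+1)n.$$
Let $\sigma_1$ be the first $t\ge1$ with $X_t\in U_k$, and let $\sigma_{a+1}$ be the first $t\ge\sigma_a+\ell_1$ with $X_t\in U_k$. The intervals $[\sigma_a,\sigma_a+\ell_1)$ with $\sigma_a\le T_k$ are the \emph{episodes of rank $k$}, and $\nu_k$ is their number. A pair $(w,k)$ with $k<L$ is \emph{admissible} if
$$\nu_k\ge L^{71}w\qquad\text{and}\qquad\nu_{k+1}\le2\nu_k.$$
When a pair is fixed we write $U=U_{k+1}$, $T=T_{k+1}$, $\nu=\nu_k$ and $N=N_{[1,T]}$.
\end{definition}

The sets $U_k$ increase with $k$. The episodes of rank $k$ are disjoint and cover all visits to $U_k$ during $[1,T_k]$.

\begin{lemma}\label{lem:region}
Suppose that $P=\bP$.
\begin{enumerate}[(1)]
\item Let $k<L$ and $X_0\in U_k$. With probability at least $1/(4L)$, the states $X_0,\dots,X_{\ell_1-1}$ lie in $U_{k+1}$ and $\sum_{t<\ell_1}v_w(X_t)\le2$.
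\item W.h.p., every admissible pair satisfies $\sum_{i\in U}N(i)v_w(i)\le2L^2\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Consider the first $t<\ell_1$ at which $X_t\notin U_{k+1}$ or $\sum_{s\le t}v_w(X_s)>2$. Given the past at such a time, the product that defines $s_w(X_0,\ell-k\ell_1)$ has conditional mean at most
$$\max\Big\{\frac12-\frac{k+1}{4L},\,e^{-2}\Big\}=\frac12-\frac{k+1}{4L}.$$
The product is at most $1$ and its mean is at least $\frac12-\frac k{4L}$. So with probability at least $1/(4L)$ there is no such time.

(2) From a state of $U_L$ we have $\sum_{t<\ell_1}v_w(X_t)\le2$ with probability at least $\frac14-e^{-2}>\frac1{10}$. Follow the partial sums of $v_w(X_t)1\{X_t\in U_L\}$ over a fixed interval of length $\ell_1$. When they first exceed $2r$ the walk is in $U_L$, and with conditional probability at least $1/10$ they never exceed $2r+2$. The total therefore exceeds $2r$ with probability at most $(9/10)^r$, and w.h.p.\ it is at most $L^2$ for every such interval. Now sum over the at most $2\nu$ episodes of rank $k+1$.
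\end{proof}

An admissible pair is found by a region growing argument (cf.\ \citealp{lr}).

\begin{lemma}\label{lem:adm}
If $P=\bP$, then w.h.p.\ there is an admissible pair.
\end{lemma}

\begin{proof}
Since $\Lambda(\cdot,\ell)$ is nondecreasing, $n\Lambda(n,\ell)\ge L^{72}$. Lemma~\ref{lem:fk} with $V=\Lambda(n,\ell)-1/(\ell\omega)$ gives
$$\sum_{t=1}^n\frac1{\ell\,\omega(X_t)}\ge\frac{L^{72}}2.$$
Hence, for some $w$, the set $\{\omega=w\}\subseteq U_0$ is visited at least $\ell wL^{71}/2$ times during $[1,n]$. This gives $\nu_0\ge L^{71}w$. As $\nu_L\le T_L<2^L$, there is a least $k<L$ with $\nu_{k+1}\le2\nu_k$, and for this $k$ we have $\nu_k\ge\nu_0$.
\end{proof}

\subsection{Visit counts and certified episodes}

Put $g(i,j)=\bG_n(i)\bP(i,j)$. Given $w$, we call $(i,j)$ \emph{heavy} if $g(i,j)\ge1/w$, and \emph{light} otherwise. By the definition of $v_w$,
\begin{equation}\label{eq:hl}
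\sum_{j:\,(i,j)\text{ light}}\bP(i,j)\le v_w(i),\qquad\sum_{j:\,(i,j)\text{ heavy}}\frac{\bP(i,j)}{g(i,j)}\le w\,v_w(i).
\end{equation}

Our statistic is weak at states that are visited much less than $\bG_n(i)$ times, and an alternative could try to hide there. The next lemma shows that in a typical episode \emph{every} state either receives enough visits or owes its Green function to short-range returns. Its proof is in Appendix~\ref{app:harnack}.

\begin{lemma}\label{lem:harnack}
Suppose that $P=\bP$. From any initial state, with probability at least $1-L^{-6}$, every $i\in\{X_0,\dots,X_{\ell_1-1}\}$ satisfies
$$\max\big\{N_{[0,\ell_1+n)}(i),\ \bG_{\ell_1}(i)\big\}\ge L^{-10}\bG_n(i).$$
\end{lemma}

\begin{definition}\label{def:cert}
An episode $I$ of rank $k<L$ is \emph{certified} if
\begin{enumerate}[(C1)]
\item $X_t\in U$ for all $t\in I$, and $\sum_{t\in I}v_w(X_t)\le2$;
\item at most $3L$ of the pairs $(X_t,X_{t+1})$, $t\in I$, are light;
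\item $\max\{N(i),\bG_{\ell_1}(i)\}\ge L^{-10}\bG_n(i)$ for every state $i$ visited during $I$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
If $P=\bP$, then with probability at least $1-2/L$ every admissible pair $(w,k)$ has at least $\nu/L^2$ certified episodes of rank $k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mart} to the indicators that the $a$th episode exists and satisfies (C1). By Lemma~\ref{lem:region}(1) and the strong Markov property, w.h.p.\ at least $\nu/(8L)-L$ episodes satisfy (C1). By \eqref{eq:hl} and Lemma~\ref{lem:mart}, w.h.p.\ each of them has at most $4+2L\le3L$ light transitions.

Call an episode \emph{spoiled} if the conclusion of Lemma~\ref{lem:harnack} fails for the trajectory that begins at its first time. An unspoiled episode satisfies (C3), because $T_k+\ell_1+n\le T$. For $0\le r<L$, the expected number of spoiled episodes among the first $2^r$ is at most $2^rL^{-6}$. There are at most $L^3$ triples $(w,k,r)$. By Markov's inequality, with probability at least $1-1/L$ this number is at most $2^r/L^2$ for all of them.

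Choosing $r$ with $\nu\le2^r<2\nu$, we are left with at least $\nu/(8L)-L-2\nu/L^2\ge\nu/L^2$ certified episodes.
\end{proof}

\subsection{The signal in a certified episode}

Define
\begin{gather*}
\chi(i)=\sum_{j:\,(i,j)\text{ heavy}}\frac{(P(i,j)-\bP(i,j))^2}{\bP(i,j)},\qquad b(i)=\sum_{j:\,(i,j)\text{ light}}P(i,j),\\
\Theta=\sum_{i\in U}\binom{N(i)+1}2\frac{\chi(i)}{\bG_n(i)}.
\end{gather*}
The quantity $\Theta$ is the signal that our statistic will estimate. An alternative might reduce it by suppressing short-range returns. The following lemma, proved in Appendix~\ref{app:local}, shows that doing so creates a signal of its own. It uses no relation between $\pi$ and $\bpi$.

\begin{lemma}\label{lem:local}
Suppose that $\Distance(P,\bP)\ge\eps$. W.h.p., for every $w$ and every interval $I\subseteq[1,T_L]$ of length $\ell_1$,
$$\sum_{t\in I}\Big(\chi(X_t)\min\Big\{1,\frac{N_I(X_t)}{\bG_{\ell_0}(X_t)}\Big\}+b(X_t)+v_w(X_t)\Big)\ge L^2.$$
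\end{lemma}

\begin{corollary}\label{cor:signal}
Suppose that $\Distance(P,\bP)\ge\eps$. W.h.p., every pair $(w,k)$ with at least $\nu/L^2$ certified episodes of rank $k$ satisfies $\Theta\ge\frac12L^{-29}\nu$.
\end{corollary}

\begin{proof}
Let $I$ be certified. By (C2) and Lemma~\ref{lem:mart}, $\sum_{t\in I}b(X_t)\le8L$. Together with (C1), this shows that the terms containing $\chi$ in Lemma~\ref{lem:local} add up to at least $1$. Since $\bG_{\ell_1}\le L^{17}\bG_{\ell_0}$ and $N\ge N_I$, condition (C3) gives
$$\frac{N(i)}{\bG_n(i)}\ge L^{-27}\min\Big\{1,\frac{N_I(i)}{\bG_{\ell_0}(i)}\Big\}$$
for every $i$ visited during $I$. Thus $\sum_{t\in I}\chi(X_t)N(X_t)/\bG_n(X_t)\ge L^{-27}$. The certified episodes are disjoint and stay in $U$, so these sums add up to at most $2\Theta$.
\end{proof}

\subsection{The test statistic}

We use a $\chi^2$-type statistic, as is common for iid data \citep{adk,vv}. Comparing two exits from a state would introduce a bias, since the first exit influences whether a second one occurs. We compare each exit with the earlier \emph{entrances} to the same state instead.

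\begin{definition}\label{def:Z}
Fix $(w,k)$. For $1\le t\le T$, if $X_t=i\in U$ and $(i,j)$ is heavy, put
$$y_t(j)=\frac1{g(i,j)}\sum_{1\le s\le t:\ X_s=i}\big(1\{X_{s-1}=j\}-\bP(i,j)\big).$$
Otherwise put $y_t(j)=0$. Define
$$Z=\sum_{t=1}^T\Big(y_t(X_{t+1})-\sum_j\bP(X_t,j)y_t(j)\Big).$$
The pair $(w,k)$ is \emph{tame} if, for all $i,j,t$,
$$N(i)\le L^2\bG_n(i),\qquad|y_t(j)|\le L^3w,\qquad\sum_{s=1}^Ty_s(X_{s+1})^2\le L^8w\nu.$$
\end{definition}

Tameness can be checked from the data. The next lemma is proved in Appendix~\ref{app:tame}.

\begin{lemma}\label{lem:tame}
If $P=\bP$, then w.h.p.\ every admissible pair is tame.
\end{lemma}

\begin{lemma}\label{lem:Z}
For any $P\in\Mrev$ with $\pi_\star\ge p$, w.h.p.\ every tame admissible pair satisfies
$$|Z-\Theta|\le\Theta/2+3L^{-31}\nu.$$
\end{lemma}

\begin{proof}
If $X_s=i\in U$ and $(i,j)$ is heavy, put
$$y'_s(j)=N_{[s,T]}(i)\,\frac{P(i,j)-\bP(i,j)}{g(i,j)},$$
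and otherwise put $y'_s(j)=0$. Let
$$M=\sum_{t=1}^T\Big(y_t(X_{t+1})-\sum_jP(X_t,j)y_t(j)\Big),\quad M'=\sum_{s=1}^T\Big(y'_s(X_{s-1})-\sum_jP(X_s,j)y'_s(j)\Big).$$
Exchanging the sums over $s$ and $t$ gives
$$Z-M=\sum_s\Big(y'_s(X_{s-1})-\sum_j\bP(X_s,j)y'_s(j)\Big)=M'+\sum_{s:\,X_s\in U}\frac{N_{[s,T]}(X_s)\chi(X_s)}{\bG_n(X_s)}=M'+\Theta.$$
The vector $y_t$ is determined by $X_0,\dots,X_t$, and $y'_s$ is determined by $X_s,\dots,X_T$. So Lemma~\ref{lem:mart} applies forward to $M$ and backward to $M'$. In doing so we replace a vector by zero if one of its entries exceeds the chosen bound $B$ in absolute value. This preserves measurability, and it will change nothing for a tame pair.

For $M$ take $B=L^3w$ and $\lambda=1/(L^{39}w)$. Tameness and $\nu\ge L^{71}w$ give
$$|M|\le L^{-31}\nu+L^{40}w\le2L^{-31}\nu.$$

For $M'$ take $B=6L^3w$. Let $i\in U$ be a visited state, let $(i,j)$ be heavy, and let $A(i,j)$ be the number of $s\in[1,T]$ with $(X_{s-1},X_s)=(j,i)$. Tameness at the last visit to $i$ gives $A(i,j)/g(i,j)\le L^3w+L^2$. By Lemma~\ref{lem:mart}, applied backward, $N(i)P(i,j)\le2A(i,j)+2L$. Hence
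$$N(i)\max\{P(i,j),\bP(i,j)\}/g(i,j)\le B.$$
It follows that $|y'_s(j)|\le B$ and $\sum_{s,j}P(X_s,j)y'_s(j)^2\le B\Theta$. With $\lambda=1/(2B)$ we obtain $|M'|\le\Theta/2+12L^4w\le\Theta/2+L^{-31}\nu$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:upper}}

The algorithm, summarized in Appendix~\ref{app:alg}, rejects if there is no admissible pair. Otherwise it picks one, and accepts if and only if this pair has at least $\nu/L^2$ certified episodes, is tame, and satisfies $Z\le L^{-30}\nu$. It reads $T_L+2\le L^{74}\cT(\bP,\ell)$ states. The Green functions are obtained by matrix inversion, and the functions $s_w$ by repeated matrix--vector products. Together with Proposition~\ref{prop:T}, this shows that the number of arithmetic operations is polynomial in $d$, $1/\eps$ and $\log(1/p)$.

The results of Section~\ref{sec:loc} hold for all pairs simultaneously, so they apply to the chosen one.

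Let $P=\bP$. Then $\Theta=0$. By Lemmas~\ref{lem:adm}, \ref{lem:cert}, \ref{lem:tame} and~\ref{lem:Z}, the algorithm accepts with probability at least $1-3/L\ge9/10$.

Let $\Distance(P,\bP)\ge\eps$. By Corollary~\ref{cor:signal} and Lemma~\ref{lem:Z}, w.h.p.\ every tame admissible pair with at least $\nu/L^2$ certified episodes satisfies
$$Z\ge\tfrac14L^{-29}\nu-3L^{-31}\nu>L^{-30}\nu.$$
So the algorithm rejects w.h.p. \qed

\section{PROOF OF THEOREM \ref{thm:lower}}

Put $m=\cT(\bP,\ell)-1$. Then $m\ge\cT(\bP,\ell)/2\ge1$ and $\Lambda(m,\ell)<1/m$. In this section $g(i,j)=\bG_m(i)\bP(i,j)$, and $i\sim j$ means that $i\ne j$ and $\bP(i,j)>0$. Sums over $i\sim j$ are over ordered pairs. Let $K=1$ if $\bP$ is the lazy walk on a regular graph, and $K=\kappa$ otherwise.

We perturb $\bP$ with random signs, following \citet{paninski} and \citet{ddg}. The sizes of the perturbations must make the chain far from $\bP$ everywhere, while keeping it hard to detect somewhere. They are supplied by the next lemma, which is proved in Appendix~\ref{app:profile}.

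\begin{lemma}\label{lem:profile}
There are numbers $a(i,j)\in[0,1]$ and a function $\phi\ge0$ with $\|\phi\|=1$ and $\bE(\phi)\le1/m$ such that
\begin{enumerate}[(1)]
\item $\bE(f)+\sum_{i\sim j}\bQ(i,j)a(i,j)f(i)^2\ge c\|f\|^2/\ell$ for every $f$;
\item $\sum_{i\sim j}\bQ(i,j)\min\big\{a(i,j),\,(g(i,j)+g(j,i))a(i,j)^2\big\}\phi(i)^2\le CK/m$.
\end{enumerate}
\end{lemma}

\paragraph{The alternatives.}
For an edge $e=\{i,j\}$ with $i\sim j$ put $a_e=\max\{a(i,j),a(j,i)\}$ and $\eta_e=\sqrt{a_e}/2$. Given signs $\sigma_e\in\{\pm1\}$, let
$$P^\sigma(i,j)=\bP(i,j)(1+\sigma_e\eta_e),$$
and put the remaining mass of each row on the diagonal. Then $P^\sigma$ is reversible with respect to $\bpi$, and $\frac12\bP\le P^\sigma\le\frac32\bP$. Since $(\sqrt{1\pm\eta}-1)^2\ge\eta^2/5$ for $0\le\eta\le1/2$, we have $h(i)\ge\frac1{40}\sum_{j:\,j\sim i}\bP(i,j)a(i,j)$. Lemmas~\ref{lem:dist}(2) and~\ref{lem:profile}(1) give $\Distance(P^\sigma,\bP)\ge c/\ell$ for every $\sigma$.

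\paragraph{A more informative experiment.}
A step from $i$ can be generated as follows. The edge $e=\{i,j\}$ is \emph{proposed} with probability $2\bP(i,j)$, and a proposal is accepted with probability $(1+\sigma_e\eta_e)/2$. If nothing is proposed or the proposal is declined, the walk stays at $i$. This is well defined because $\bP(i,i)\ge1/2$, and acceptance probability $1/2$ yields $\bP$. We reveal all proposals to the tester.

Let $X_0\sim\bpi\phi^2$, and let $\tau$ be the stopping time of Lemma~\ref{lem:max}(2) for $f=\phi$. Suppose that the tester observes $T\le m$ steps. Let $\PP_0$ be the law under $\bP$, and let $\PP_1$ be the mixture over independent uniform signs. Let $\mathrm{KL}$ be the relative entropy of $\PP_0$ with respect to $\PP_1$ for the experiment stopped at time $\min\{\tau,T\}$. All expectations below are under $\PP_0$.

The likelihood factorizes over the edges. If acceptances of $e$ so far outnumber refusals by $S$, the posterior mean of $\sigma_e$ is $\hat\sigma=\tanh(S\operatorname{artanh}\eta_e)$. In particular $|\hat\sigma|\le\min\{1,2\eta_e|S|\}$. In the chain rule for $\mathrm{KL}$, the next proposal of $e$ therefore contributes
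\begin{equation}\label{eq:klstep}
-\tfrac12\log(1-\eta_e^2\hat\sigma^2)\le\eta_e^2\hat\sigma^2\le\min\{a_e,\,a_e^2S^2\}.
\end{equation}

\paragraph{Bounding the relative entropy.}
Let $n_e$ be the number of proposals of $e=\{i,j\}$ in the stopped experiment. Lemma~\ref{lem:max}(2), and \eqref{eq:visits} with the Markov property, give
$$\EE n_e\le8T\bQ(i,j)\big(\phi(i)^2+\phi(j)^2\big),\qquad\EE\binom{n_e}2\le6\big(g(i,j)+g(j,i)\big)\EE n_e.$$
Let $S_r$ be the value of $S$ after $r$ proposals of $e$. Its increments are fair signs, and the event $\{n_e\ge r\}$ is decided before the $r$th sign is drawn. Put $Y_r=S_r^2-4r+3$, so that $Y_1=0$. For $r\ge2$, the conditional mean of $Y_r^2-Y_{r-1}^2$ is $-2S_{r-1}^2+24(r-1)-9$. Summing over $2\le r\le n_e$ and using $Y_{n_e}^2\ge0$, we get
$$\EE\sum_{r=1}^{n_e}S_{r-1}^2\le12\,\EE\binom{n_e}2.$$
Combining these bounds with \eqref{eq:klstep} yields
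$$\mathrm{KL}\le CT\sum_{i\sim j}\bQ(i,j)\min\big\{a(i,j),(g(i,j)+g(j,i))a(i,j)^2\big\}\big(\phi(i)^2+\phi(j)^2\big)\le\frac{CKT}m.$$
The last step uses Lemma~\ref{lem:profile}(2), the inequality $\phi(j)^2\le2\phi(i)^2+2(\phi(i)-\phi(j))^2$, and $\bE(\phi)\le1/m$.

By Pinsker's inequality and Lemma~\ref{lem:max}(2), every tester satisfies
$$\PP_0(\text{accept})-\PP_1(\text{accept})\le\sqrt{\mathrm{KL}/2}+\PP_0(\tau\le T)\le\sqrt{CKT/m}+128T/m.$$
This is below $1/5$ when $T\le cm/K$, whereas a successful tester makes the left side at least $1/5$. \qed

\section{SOME PROPERTIES OF THE DETECTION TIME}

We now collect the facts that make the two theorems explicit. They are proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:T}
Let $\bP\in\Mrev$ and $\ell\ge2$.
\begin{enumerate}[$(i)$]
\item $\Lambda(m,\ell)$ is nondecreasing in $m$, and $\omega\le4d\ell$.
\item If $\bP$ has $M$ positive entries, at most $D$ of them in each row, then
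$$\ell\le\cT(\bP,\ell)\le\min\{4D\ell^2,\ 1025\,\ell\sqrt M\}\le1025\,d\ell.$$
Moreover, $\cT(\bP,\ell)$ can be computed with a number of arithmetic operations polynomial in $d$ and $\ell$.
\item For the lazy walk on a vertex-transitive graph of degree $\Delta$, $\cT(\bP,\ell)$ is within a universal factor of $m_0(\ell)$, where $m_0(x)=\min\{m:m\bG_m\ge\Delta x^2\}$.
\item For the graph on $\mathbb Z_d$ in Corollary~\ref{cor:trans}, $\bG_m$ is within a universal factor of $1+\sqrt m/k+m/d$.
\item If the permutations that preserve $\bP$ act transitively, then $\kappa=1$. If all positive off-diagonal entries of $\bP$ are at least $q$, then $\kappa\le6/q$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
Since $\bG_m$ is nondecreasing, $m_0(rx)\le\lceil r^2\rceil m_0(x)$ for $r\ge1$. By $(iii)$, Theorem~\ref{thm:upper} gives the upper bound $\tO(m_0(1/\eps))$. Theorem~\ref{thm:lower} with $\ell=\lfloor c_0/\eps\rfloor$ gives the lower bound $\Omega(m_0(1/\eps))$. For the second statement, use $(iv)$ and solve $m+m^{3/2}/k+m^2/d=k/\eps^2$ up to constants.
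\end{proof}

\section{CONCLUSION}

We have shown that identity to a reversible chain can be tested within its detection time, up to polylogarithmic factors, without assuming that the stationary distributions are close. For the lazy walk on any regular graph or any graph of bounded degree, no tester does substantially better. It remains to determine the sample complexity of the references that Theorem~\ref{thm:lower} does not settle, to reduce the powers of $L$, and to find the correct dependence on $p$.

\appendix
\section*{Appendix}

\section{PROOF OF LEMMA \ref{lem:dist}}\label{app:dist}

Let $A=\sqrt{P\circ\bP}$. Its row sums are $1-h(i)$. As noted by \citet{fw}, $A$ is self-adjoint in $L_2(\sqrt{\pi\circ\bpi})$. It is therefore similar to the symmetric matrix with entries $\sqrt{A(i,j)A(j,i)}$.

(1) Let $\|f\|=1$. Put $H=\langle hf,f\rangle$, $x_{ij}=f(i)\sqrt{\pi(i)A(i,j)}$ and $y_{ij}=f(i)\sqrt{Q(i,j)}$. The Rayleigh quotient of the symmetric matrix at $\sqrt\pi f$ gives
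$$\rho(A)\ge\sum_{i,j}x_{ij}x_{ji}=1-H-\frac12\sum_{i,j}(x_{ij}-x_{ji})^2.$$
For $\alpha,\beta\ge0$ we have $((\alpha\beta)^{1/4}-\sqrt\alpha)^2\le(\sqrt\beta-\sqrt\alpha)^2$, so $\sum(x_{ij}-y_{ij})^2\le2H$. Also $\sum(y_{ij}-y_{ji})^2=2\cE(f)$. Hence $\sum(x_{ij}-x_{ji})^2\le3(4H+2\cE(f))$, and $1-\rho(A)\le7H+3\cE(f)$.

(2) Now $A$ is self-adjoint in $L_2(\pi)$, and $\rho(A)$ is its largest eigenvalue. The claim follows from $Q\ge\bQ/2$ and
$$\langle f,(I-A)f\rangle=\frac12\sum_{i,j}\sqrt{Q(i,j)\bQ(i,j)}\,(f(i)-f(j))^2+\langle hf,f\rangle.$$
\qed

\section{PROOFS OF LEMMAS \ref{lem:fk}, \ref{lem:mart} AND \ref{lem:max}}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:fk}]
Taking $f=\delta_i$ shows that $V\le1$. Let $D=\diag(e^{V/2})$. For any $f$ and $f'=Df$,
$$\langle f,DPDf\rangle=\|f'\|^2-\cE(f')\le\langle(1-V)f',f'\rangle\le\langle e^{-V}f',f'\rangle=\|f\|^2.$$
The matrix $DPD$ is self-adjoint with nonnegative entries. Its norm is thus its largest eigenvalue, which is at most $1$. Therefore
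$$\EE\exp\sum_{t\in I}V(X_t)=\langle e^{V/2},(DPD)^{|I|-1}e^{V/2}\rangle\le e,$$
and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
For $|x|\le1/2$ we have $e^x\le1+x+x^2$ and $e^{x-x^2}\le1+x$. Consequently, for either sign, and for either $W_t=\EE_{t-1}Y_t^2$ or $W_t=Y_t^2$, the variable
$$\exp\big(\pm\lambda(Y_t-\EE_{t-1}Y_t)-\lambda^2W_t\big)$$
has conditional mean at most $1$. Apply Markov's inequality to the four products. For the last statement take $\lambda=1/(2B)$ and use $Y_t^2\le BY_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
(1) Write $f_t=f(X_t)$, $\xi_t=f_{t+1}-Pf(X_t)$ and $\xi'_t=f_{t-1}-Pf(X_t)$. For $r\ge1$,
$$2(f_r-f_0)=\sum_{t=1}^{r-1}\xi_t-\sum_{t=1}^{r-1}\xi'_t+(f_r-f_{r-1})+(f_1-f_0).$$
The $\xi_t$ are forward martingale differences and the $\xi'_t$ are backward ones. They, and the increments $f_t-f_{t-1}$, have second moments at most $2\cE(f)$. Take the maximum of the absolute value over $r\le T$ in each of the four terms. Their $L_2$ norms are then at most $2$, $4$, $1$ and $1$ times $\sqrt{2T\cE(f)}$. Here the first two bounds come from Doob's inequality, the second sum being a difference of two values of a backward martingale. Adding the four bounds proves (1).

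(2) Let $\Omega=\max_{t\le T}|f_t-f_0|$, and let $\EE_\pi$ refer to a stationary start. Then
$$\PP(\tau\le T)\le\EE_\pi\big[f_0^2\,1\{\Omega>f_0/2\}\big]\le4\EE_\pi\Omega^2.$$
Also, $\PP(X_t=i,t<\tau)\le\sum_x\pi(x)f(x)^2P^t(x,i)1\{f(x)\le2f(i)\}\le4\pi(i)f(i)^2$.
\end{proof}

\section{PROOF OF LEMMA \ref{lem:harnack}}\label{app:harnack}

We omit the bars, and write $T=\ell_1$, $q=1-1/T$ and $N=N_{[0,T+n)}$. Let $\mathbf G=(I-qP)^{-1}$, and consider the probability distributions $\mu_i=(1-q)\mathbf G(i,\cdot)$. The proof combines two known ideas. Visit counts of states at small effective resistance are comparable \citep{kklv}, and entropy limits how fast the law of a walk can change \citep{kv}.

\paragraph{Step 1: a resistance bound.}
Let $i\ne j$ satisfy $\dTV(\mu_i,\mu_j)\le1/2$, and put $\theta=2(R_T(i)+R_T(j))$. We claim that
\begin{equation}\label{eq:res}
(f(i)-f(j))^2\le\theta\,\cE(f)\qquad\text{for all }f.
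\end{equation}
Let $u$ minimize $\cE$ subject to $u(i)=1$ and $u(j)=0$. Then $0\le u\le1$ and $(I-P)u=\cE(u)\big(\delta_i/\pi(i)-\delta_j/\pi(j)\big)$. Evaluating the identity $u-(1-q)\mathbf Gu=q\mathbf G(I-P)u$ at $i$ and at $j$ gives
$$1-\mu_i(u)\le\cE(u)R_T(i),\qquad\mu_j(u)\le\cE(u)R_T(j).$$
Since $\mu_i(u)-\mu_j(u)\le1/2$, we get $\theta\cE(u)\ge1$, which is \eqref{eq:res}.

In particular $f(j)^2/2-f(i)^2\le\theta\cE(f)$. By Lemma~\ref{lem:fk}, w.h.p.\ all such pairs satisfy
\begin{equation}\label{eq:compare}
\frac{N(i)}{\pi(i)}\ge\frac{N(j)}{2\pi(j)}-\theta L.
\end{equation}

\paragraph{Step 2: few pieces.}
Let $t_0=0$. Let $t_{r+1}$ be the minimum of $T$ and the first $t>t_r$ with $\dTV(\mu_{X_t},\mu_{X_{t_r}})>1/4$. The nonempty intervals $[t_r,t_{r+1})$ are the \emph{pieces}. Any two states $i,j$ visited in one piece satisfy $\dTV(\mu_i,\mu_j)\le1/2$. We claim that the expected number of pieces is at most $L$.

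Let $\zeta$ be a lifetime of mean $T$. Let $\Pi_t$ be the conditional law of $X_{\zeta-1}$ given $X_0,\dots,X_t$ and $\min\{\zeta-1,t\}$. This is a martingale, and $\Pi_t=\mu_{X_t}$ on $\{\zeta>t\}$. With $H$ denoting entropy,
$$\sum_r\EE\,\mathrm{KL}(\Pi_{t_{r+1}}\|\Pi_{t_r})=\sum_r\EE\big[H(\Pi_{t_r})-H(\Pi_{t_{r+1}})\big]\le\log d.$$
The event $\{\zeta>T\}$ is independent of the walk and has probability at least $1/4$. On this event, by Pinsker's inequality, each piece other than the last contributes at least $1/8$ to the sum of relative entropies. The expected number of pieces is therefore at most $1+32\log d\le L$.

\paragraph{Step 3: one leader per piece.}
Call $i$ \emph{persistent} if $G_T(i)<L^{-10}G_n(i)$. Only these states need attention. The \emph{leader} of a piece is the first persistent state visited in it, if there is one. Whether this first visit occurs at time $t$ is determined by $X_0,\dots,X_t$. By \eqref{eq:visits} and Step 2, with probability at least $1-2L^{-7}$ every leader $j$ satisfies $N(j)\ge L^{-8}G_n(j)$.

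Let $i\ne j$ be a persistent state in a piece with leader $j$. Then $\theta\le2L^{-10}(R_n(i)+R_n(j))$. From \eqref{eq:var}, \eqref{eq:res} and $\cE\le2\cE_n$ we get $R_n(i)\le2R_n(j)+4\theta$. Hence $R_n(i)\le3R_n(j)$ and $\theta\le8L^{-10}R_n(j)$. Now \eqref{eq:compare} gives
$$\frac{N(i)}{\pi(i)}\ge\Big(\frac{L^{-8}}2-8L^{-9}\Big)R_n(j)\ge L^{-10}R_n(i).$$
The total failure probability is at most $2L^{-7}+\mathcal O(e^{-L/2})\le L^{-6}$. \qed

\section{PROOF OF LEMMA \ref{lem:local}}\label{app:local}

Fix $w$ and put $\gamma=L^{-3}$. On states define
$$u=\frac\pi\bpi,\qquad\psi=\frac{R_{\ell_0}}{\bR_{\ell_0}},\qquad D=\min\Big\{1,\frac{G_{\ell_0}}{\bG_{\ell_0}}\Big\}=\min\{1,u\psi\},\qquad F=\min\{1,D\chi+b+v_w\}.$$
On pairs with $P(i,j)>0$ define $r=P/\bP$ and $z=Q/\bQ$, allowing the value $\infty$. Then $z$ is symmetric and $z(i,j)=u(i)r(i,j)$. Let
$$\Gamma(i,j)=\min\Big\{1,\ D(i)\frac{(r(i,j)-1)^2}{r(i,j)}\Big\}$$
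if $(i,j)$ is heavy, and $\Gamma(i,j)=1$ if it is light. By \eqref{eq:hl} we have $h\le\min\{1,\chi+b+v_w\}$. This and the definitions give
\begin{equation}\label{eq:F}
F\ge Dh,\qquad\sum_jP(i,j)\Gamma(i,j)\le F(i).
\end{equation}

\paragraph{Step 1: two properties of the trajectory.}
W.h.p., the following hold for all $s<t\le T_L$.
\begin{enumerate}[(a)]
\item If $t-s\ge14L\ell_0$, then $\sum_{s\le a<t}h(X_a)\ge L$.
\item If $\sum_{s\le a<t}\log^2\big(u(X_{a+1})/u(X_a)\big)\le L^{-4}$, then $u(X_t)\ge u(X_s)/2$.
\end{enumerate}
Property (a) is Lemma~\ref{lem:fk} with $V=\eps/7-h$, which is allowed by Lemma~\ref{lem:dist}(1).

For (b), let $\xi(i,j)=\log(u(j)/u(i))$ if this is at most $L^{-2}$ in absolute value, and $\xi(i,j)=0$ otherwise. Put $\xi_a=\xi(X_a,X_{a+1})$. By antisymmetry,
$$2\sum_{s\le a<t}\xi_a=\xi_s+\xi_{t-1}+\sum_{s<a<t}\big(\xi(X_a,X_{a+1})-\xi(X_a,X_{a-1})\big).$$
The two terms in the last sum have the same conditional mean, forward and backward respectively. Two applications of Lemma~\ref{lem:mart} with $\lambda=L^2/2$ give
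$$\Big|\sum_{s\le a<t}\xi_a\Big|\le\frac{L^2}2\sum_{s\le a<t}\xi_a^2+\frac2L+\frac1{L^2}.$$
Under the hypothesis of (b) no term is truncated, and the right side is at most $3/L$. This proves (b).

\paragraph{Step 2: a comparison of Green functions.}
Let $X_0=i$ and $K=\gamma/\psi(i)$. We claim that, with probability at least $1-4\sqrt\gamma$, within $\ell_0$ steps the walk visits a state with $u>K$ or makes a transition with $z>K$.

We may assume that $u(i)\le K$. Let $\tilde P$ be the chain on $\{u\le K\}$ that moves like $P$, but stays in place whenever $P$ would leave this set or use a pair with $z>K$. It is reversible with respect to the restriction of $\pi$. With this reversing measure, its form $\tilde\cE_{\ell_0}$ is at most $K\bE_{\ell_0}$. By \eqref{eq:var},
$$\tilde G_{\ell_0}(i)\ge\pi(i)\bR_{\ell_0}(i)/K=G_{\ell_0}(i)/\gamma.$$
Couple the two chains until the first such move, and give them a common lifetime $\zeta$ of mean $\ell_0$. Let $Y$ and $\tilde Y$ be their numbers of visits to $i$ before $\zeta$. With $x=(G_{\ell_0}(i)\tilde G_{\ell_0}(i))^{1/2}$,
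$$\PP(Y=\tilde Y)\le\PP(Y>x)+\PP(\tilde Y\le x)\le2\sqrt\gamma.$$
If the event in the claim fails and $\zeta\le\ell_0$, then $Y=\tilde Y$. These two events are independent and $\PP(\zeta\le\ell_0)\ge1/2$, so the claim follows.

\paragraph{Step 3: every stretch has a cost.}
We claim that from any initial state, with probability at least $1/2$,
\begin{equation}\label{eq:cost}
\sum_{t<15L^2\ell_0}\big(F(X_t)+\Gamma(X_t,X_{t+1})+\Gamma(X_{t+1},X_t)\big)\ge L^{-8}.
\end{equation}

Divide time into \emph{rounds}, the first of which starts at $0$. A round that starts at time $s$ is \emph{interrupted} at the first $t\in(s,s+15L\ell_0]$ with $\psi(X_t)<\psi(X_s)/2$, and the next round starts at $t$. Since $p/\ell_0\le\psi\le\ell_0/p$, one of the first $L$ rounds is not interrupted. It ends by time $15L^2\ell_0$.

With probability at least $1-4L\sqrt\gamma-\mathcal O(e^{-L/2})\ge1/2$, properties (a) and (b) hold and the event of Step 2 occurs after the start of every round. Assume this, and suppose that \eqref{eq:cost} fails. Let $s$ be the start of the uninterrupted round and put $K=\gamma/\psi(X_s)$. All transitions of this round and their reversals are heavy, and all its states satisfy
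\begin{equation}\label{eq:D}
D\ge\min\{1,\gamma u/(2K)\}.
\end{equation}
If $(i,j)$ is a transition of the round or the reversal of one, then
\begin{equation}\label{eq:uz}
z(i,j)\ge K/5\quad\Longrightarrow\quad u(i)\ge z(i,j)/2.
\end{equation}
Indeed, otherwise $r(i,j)>2$, and \eqref{eq:D} gives $\Gamma(i,j)\ge\min\{1,D(i)r(i,j)/4\}\ge\gamma/40>L^{-8}$.

By Step 2 and \eqref{eq:uz}, there is $t_0\in[s,s+\ell_0]$ with $u(X_{t_0})>K/2$. We show that $u\ge K/4$ from $t_0$ to the end of the round. If not, let $t_1>t_0$ be the first time at which $u<K/4$. Consider a transition $(i,j)=(X_t,X_{t+1})$ with $t_0\le t<t_1$.

Since $u(i)\ge K/4$, we have $D(i)\ge\gamma/8$. The inequality $\log^2x\le(x-1)^2/x$ gives
$$\log^2r(i,j)\le8\Gamma(i,j)/\gamma\le8L^{-5},$$
so $z(i,j)\ge K/5$. Applying \eqref{eq:uz} to $(j,i)$ gives $u(j)\ge K/10$. Hence $D(j)\ge\gamma/20$ and $\log^2r(j,i)\le20\Gamma(j,i)/\gamma$. Since $u(j)/u(i)=r(i,j)/r(j,i)$, summing over $t$ yields
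$$\sum_{t_0\le t<t_1}\log^2\frac{u(X_{t+1})}{u(X_t)}\le\frac{40L^{-8}}\gamma\le L^{-4}.$$
By (b), $u(X_{t_1})>K/4$, contrary to the choice of $t_1$.

Thus $D\ge\gamma/8$ at the $14L\ell_0$ consecutive times that begin with $t_0$. By (a) and \eqref{eq:F}, the sum of $F$ over these times is at least $\gamma L/8>L^{-8}$. This contradiction proves the claim.

\paragraph{Step 4: amplification.}
We use the following consequence of Lemma~\ref{lem:mart}. If each of $J\ge20L$ successive trials succeeds with conditional probability at least $1/2$, then w.h.p.\ at least $J/5$ of them succeed.

Let $\ell'=L^{13}\ell_0$. The interval $[0,\ell')$ contains at least $L^{11}/16$ disjoint stretches as in Step 3. So w.h.p.\ the sum in \eqref{eq:cost}, extended to $t<\ell'$, is at least $L^3/80$. By \eqref{eq:F} and Lemma~\ref{lem:mart}, forward and backward, w.h.p.\ the same sum is at most $5\sum_{t<\ell'}F(X_t)+4L+2$. Hence, w.h.p.,
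$$\sum_{t<\ell'}F(X_t)\ge1.$$

\paragraph{Step 5: from Green functions to visit counts.}
For $t<\ell'$ put
$$\alpha_t=\min\Big\{1,\sum_{s\le t}F(X_s)\Big\}-\min\Big\{1,\sum_{s<t}F(X_s)\Big\}.$$
These weights are adapted and satisfy $0\le\alpha_t\le F(X_t)$. Their sum is at most $1$, and w.h.p.\ it equals $1$.

Call $t$ \emph{poor} if $N_{[t,t+\ell_0)}(X_t)\le G_{\ell_0}(X_t)/L$. By \eqref{eq:visits}, the expected total weight of the poor times is at most $2/L$. If $t<\ell'$ is not poor, the $t$th summand in the lemma, computed for the interval $[0,2\ell')$, is at least $F(X_t)/L$. So from any initial state, with probability at least $1/2$, the sum in the lemma for the interval $[0,2\ell')$ is at least $1/(2L)$.

An interval $I$ of length $\ell_1$ contains at least $L^4/3$ disjoint intervals of length $2\ell'$, and $N_I$ dominates the visit counts in each of them. Amplifying as in Step 4, we find that w.h.p.\ the sum over $I$ is at least $L^3/30\ge L^2$. \qed

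\section{PROOF OF LEMMA \ref{lem:tame}}\label{app:tame}

By \eqref{eq:var}, Lemma~\ref{lem:fk} applies to $V=\delta_i/\bG_n(i)-1/n$. It gives $N(i)\le(L+T/n)\bG_n(i)\le L^2\bG_n(i)$, which is the first condition.

Fix $i\in U$ and a heavy pair $(i,j)$, and write $g=g(i,j)$. Let $A_t$ be the number of $s\in[1,t]$ with $(X_{s-1},X_s)=(j,i)$. Let $\mu_t=N_{[1,t]}(i)\bP(i,j)$, so that $\mu_t\le L^2g$ for $t\le T$. Lemma~\ref{lem:mart}, applied backward from each time $t$, gives
$$|A_t-\mu_t|\le\lambda\mu_t+L/\lambda\qquad\text{for all }\lambda\in\{2^{-1},\dots,2^{-L}\}.$$
The best of these choices yields
$$|A_t-\mu_t|\le4L\max\{1,\sqrt{\mu_t}\}.$$
If $X_t=i$, then $y_t(j)=(A_t-\mu_t)/g$. Since $g\ge1/w$, we get $|y_t(j)|\le4L^2w$, and the second condition follows.

We also have $(A_t-\mu_t)^2\le16L^2(A_t+\mu_t)$. If $A_t+\mu_t\ge1$, this follows from the last display. Otherwise $A_t=0$ and $\mu_t^2\le\mu_t$. Therefore
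$$\sum_{t\le T}\sum_j\bP(X_t,j)y_t(j)^2\le16L^2\sum_{(i,j)}\frac{\mu_T(A_T+\mu_T)}{g^2}\le16L^4\sum_{(i,j)}\frac{A_T+\mu_T}g,$$
where $(i,j)$ runs over the heavy pairs with $i\in U$.

By \eqref{eq:hl} and Lemma~\ref{lem:region}(2), $\sum\mu_T/g\le2L^2w\nu$. By Lemma~\ref{lem:mart}, applied backward with $B=w$, we get $\sum A_T/g\le5L^2w\nu$. So the last display is at most $112L^6w\nu$. Finally, apply Lemma~\ref{lem:mart} forward to $\min\{y_t(X_{t+1})^2,L^6w^2\}$. It gives
$$\sum_{t\le T}y_t(X_{t+1})^2\le224L^6w\nu+2L^7w^2\le L^8w\nu.$$
\qed

\section{PROOF OF LEMMA \ref{lem:profile}}\label{app:profile}

Let $v_w$ and $\omega$ be as in Definition~\ref{def:T}, and let $\phi\ge0$ attain $\Lambda(m,\ell)$. Then $\bE(\phi)\le1/m$ and $\sum_i\bpi(i)\phi(i)^2/\omega(i)\le\ell/m$.

\paragraph{The general case.}
We design a perturbation for each initial state $x$ and then average along a stationary trajectory. For $i\sim j$ put
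$$\alpha_x(i,j)=\begin{cases}\min\{1,\,2/(\omega(x)g(i,j))\}&\text{if }\omega(x)\ge2,\\1&\text{if }\omega(x)=1,\end{cases}\qquad\beta_x(i)=\sum_{j:\,j\sim i}\bP(i,j)\alpha_x(i,j).$$
Since $\bP(i,i)\le3/4$, the diagonal term of $v_w(i)$ is at most three times the sum of the others. So $\beta_x\ge v_{\omega(x)/2}/4$ if $\omega(x)\ge2$, while $\beta_x\ge1/4$ if $\omega(x)=1$. In the first case $s_{\omega(x)/2}(x,\ell)<1/2$, by the minimality of $\omega(x)$. Using $1-\prod(1-v)\le\min\{1,\sum v\}$, we obtain in both cases
$$\EE_x\min\Big\{1,\sum_{t<\ell}\beta_x(X_t)\Big\}\ge\frac18.$$

Let $(X_t)$ be a stationary trajectory of $\bP$, and put
$$J_t=1\Big\{\sum_{s<t}\beta_{X_0}(X_s)<1\Big\},\qquad S=\sum_{t<\ell}J_t\,\beta_{X_0}(X_t).$$
Then $S\le2$ and $\EE[S\mid X_0]\ge1/8$. Define
$$a(i,j)=\frac1\ell\sum_{t<\ell}\EE\big[J_t\,\alpha_{X_0}(i,j)\mid X_t=i\big]\in[0,1].$$
Write $\Omega_f=\max_{t\le\ell}|f(X_t)-f(X_0)|$. By Lemma~\ref{lem:max}(1),
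\begin{align*}
\ell\sum_{i\sim j}\bQ(i,j)a(i,j)f(i)^2&=\EE\sum_{t<\ell}J_t\,\beta_{X_0}(X_t)f(X_t)^2\\
&\ge\EE\Big[S\Big(\frac{f(X_0)^2}2-\Omega_f^2\Big)\Big]\ge\frac{\|f\|^2}{16}-64\ell\,\bE(f).
\end{align*}
This gives (1).

The function $\Psi_{ij}(y)=g(i,j)y^2/(1+g(i,j)y)$ is convex on $[0,\infty)$ and lies between $\frac12\min\{y,g(i,j)y^2\}$ and $\min\{y,g(i,j)y^2\}$. In particular, $\Psi_{ij}(\alpha_x(i,j))\le2\alpha_x(i,j)/\omega(x)$. By Jensen's inequality,
\begin{equation}\label{eq:onesided}
\ell\sum_{i\sim j}\bQ(i,j)\Psi_{ij}(a(i,j))\phi(i)^2\le\EE\Big[\frac{2S}{\omega(X_0)}\big(2\phi(X_0)^2+2\Omega_\phi^2\big)\Big]\le\frac{C\ell}m.
\end{equation}
Finally, $g(i,j)=\bQ(i,j)\bR_m(i)$, so $g(j,i)\le\kappa g(i,j)$. This gives (2) with $K=\kappa$.

\paragraph{Regular graphs.}
Let the degree be $\Delta$. Write $G=\bG_m$ and $[F]=\frac1d\sum_iF(i)\phi(i)^2$. Here $g(i,j)=G(i)/(2\Delta)$, so $a(i,j)=a(i)$ does not depend on $j$. Split $a=a_1+a_2$, where $a_1=a\,1\{Ga\ge2\Delta\}$. By \eqref{eq:onesided},
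$$[a_1]\le C/m,\qquad[Ga_2^2]\le C\Delta/m.$$
Call an ordered edge $(j,i)$ \emph{steep} if $G(i)>64G(j)$. We will move the perturbation $a_2$ off the steep edges.

Let $W(j,i)=1/\Delta$ on steep edges and $W(j,i)=0$ elsewhere, and put $\theta(i)=\sum_jW(j,i)$. Let $\mathbf G=(I-(1-1/m)\bP)^{-1}$, which is symmetric. If $(j,i)$ is steep, a walk from $j$ reaches $i$ during a lifetime of mean $m$ with probability
$$\mathbf G(j,i)/G(i)=\mathbf G(i,j)/G(i)\le G(j)/G(i)\le1/2.$$
A walk from $i$ fails to return during its lifetime with probability $1/G(i)$. Considering its first step gives $1/G(i)\ge\theta(i)/4$. Also, $\theta(i)>0$ implies $G(i)>64$. Hence
\begin{equation}\label{eq:theta}
G\theta\le4,\qquad\theta\le1/16.
\end{equation}
Regard $a_2$ as a row vector and put $b=\sum_{r\ge0}a_2W^r$. By \eqref{eq:theta} the entries of $a_2W^r$ are at most $16^{-r}$, so $b\le2$. We claim that the lemma holds with $K=1$ for
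$$a'(i,j)=\tfrac13\big(a_1(i)+b(i)1\{(i,j)\text{ is not steep}\}\big)\in[0,1].$$

To verify (1), place mass $a_2(i)/d$ at each state $i$. Move it by the non-lazy simple random walk, and stop it just before its first step that is not steep. The mass that stops at $i$ is $2b(i)\sum_{j:\,j\sim i}\bQ(i,j)1\{(i,j)\text{ is not steep}\}$. Along a path $x_0,\dots,x_r$, the Cauchy--Schwarz inequality gives
$$f(x_0)^2\le2f(x_r)^2+4\sum_{s<r}2^s\big(f(x_{s+1})-f(x_s)\big)^2.$$
The mass with $(x_s,x_{s+1})=(j,i)$ is at most $2\cdot16^{-s}\bQ(j,i)$. Integrating over the paths,
$$\frac1d\sum_ia_2(i)f(i)^2\le C\sum_{i\sim j}\bQ(i,j)a'(i,j)f(i)^2+C\bE(f).$$
As $a'\ge a_1/3$, property (1) passes from $a$ to $a'$.

To verify (2), note that $b=a_2+bW$. By the Cauchy--Schwarz inequality, $b^2\le2a_2^2+2\theta\cdot(b^2W)$. From $\phi(i)^2\le2\phi(j)^2+2(\phi(i)-\phi(j))^2$ and $b\le2$ we get $[b^2W]\le2[b^2]+C/m$. The two bounds in \eqref{eq:theta} now yield
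$$[b^2]\le2[a_2^2]+\tfrac14[b^2]+C/m,\qquad[Gb^2]\le2[Ga_2^2]+16[b^2]+C/m.$$
Since $G\ge1$, it follows that $[Gb^2]\le C\Delta/m$. If $(i,j)$ is not steep, then $g(i,j)+g(j,i)\le65G(i)/(2\Delta)$. Moreover, $\min\{x+y,g(x+y)^2\}\le4(x+gy^2)$ for $x,y,g\ge0$. So the sum in (2) for $a'$ is at most $C([a_1]+[Gb^2]/\Delta)\le C/m$. \qed

\section{PROOF OF PROPOSITION \ref{prop:T}}\label{app:prop}

\begin{enumerate}[$(i)$]
\item As $m$ grows, $\bG_m$ does not decrease. So $v_w$ and $\omega$ do not increase, and $\Lambda$ does not decrease. If each row has at most $D$ positive entries, then $v_w\le D/w$ and $s_w(i,\ell)\ge1-D\ell/w$. Hence $\omega\le4D\ell\le4d\ell$.

\item From $1\le\omega\le4D\ell$ we get $1/(4D\ell^2)\le\Lambda\le1/\ell$, and so $\ell\le\cT\le4D\ell^2$.

Now let $m=\lceil1024\ell\sqrt M\rceil$, and let $w$ be a power of two in $[\sqrt M,2\sqrt M]$. Let $f\ge0$ attain $\Lambda(m,\ell)$. We want $\Lambda(m,\ell)\ge1/m$, so we may assume that $\bE(f)\le1/m$. By \eqref{eq:var}, $\bpi(i)f(i)^2/\bG_m(i)\le2/m$ for every $i$. Therefore $\sum_i\bpi(i)f(i)^2v_w(i)\le2M/(wm)$. Lemma~\ref{lem:max}(2) gives
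$$\sum_i\bpi(i)f(i)^2\big(1-s_w(i,\ell)\big)\le\PP(\tau\le\ell)+\EE\sum_{t<\min\{\ell,\tau\}}v_w(X_t)\le\frac{128\ell}m+\frac{8\ell M}{wm}\le\frac14.$$
So the set $\{\omega\le w\}$ has mass at least $1/2$ under $\bpi f^2$, and $\Lambda(m,\ell)\ge1/(2\ell w)\ge1/m$.

To compute $\cT$, evaluate $\omega$ for each $m\le1025d\ell$, and check whether the operator $I-\bP+\diag(1/(\ell\omega))-I/m$ is positive semidefinite in $L_2(\bpi)$.

\item All the functions involved are constant. With $y=1/(w\bG_m)$ we have $v_w=\min\{\frac12,y\}+\min\{\frac12,\Delta y\}$. The condition $s_w(i,\ell)\ge1/2$ reads $v_w\le1-2^{-1/\ell}$. This threshold is below $1/2$ and of order $1/\ell$. Writing $\asymp$ for equality up to universal factors, we get $\omega\asymp\max\{1,\Delta\ell/\bG_m\}$ and
$$m\Lambda(m,\ell)=\frac m{\ell\omega}\asymp\min\Big\{\frac m\ell,\ \frac{m\bG_m}{\Delta\ell^2}\Big\}.$$
Both terms grow at least linearly in $m$, and $m_0(\ell)\ge\ell$ because $\bG_m\le m$. Hence $\cT(\bP,\ell)\asymp m_0(\ell)$.

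\item The eigenvalues $\lambda_a$ of $\bP$, indexed by $-d/2<a\le d/2$, satisfy
$$1-\lambda_a=\frac1{2k}\sum_{r=1}^k\Big(1-\cos\frac{2\pi ar}d\Big)\asymp\min\{1,(ka/d)^2\}.$$
Separating the term $a=0$ and comparing the rest with an integral,
$$\bG_m=\frac1d\sum_a\frac1{1-(1-1/m)\lambda_a}\asymp1+\frac1d\sum_a\frac1{1/m+(ka/d)^2}\asymp1+\frac{\sqrt m}k+\frac md.$$

\item In the transitive case $\bR_m$ is constant. For the second claim let $i\ne j$ and $\bP(i,j)>0$. For $m\ge2$ we have $(f(i)-f(j))^2\le2\bE_m(f)/\bQ(i,j)$. Since $1/\bQ(i,j)\le\bR_m(i)/q$, formula \eqref{eq:var} gives
$$\bR_m(j)\le2\bR_m(i)+4/\bQ(i,j)\le6\bR_m(i)/q.$$
For $m=1$ the ratio $\bR_1(j)/\bR_1(i)$ equals $\bP(j,i)/\bP(i,j)\le1/q$. \qed
\end{enumerate}

\section{THE TESTING ALGORITHM}\label{app:alg}

The input consists of $\bP$, $\eps$, $p$ and the trajectory.
\begin{enumerate}
\item Compute $L,\ell_0,\ell_1,\ell$ and $n$ as in Section~\ref{sec:loc}, and read $X_0,\dots,X_{T_L+1}$.
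\item For every power of two $w\in[1,4d\ell]$ and every $0\le k\le L$, compute $U_k$ and $\nu_k$ (Definition~\ref{def:episode}).
\item If no pair $(w,k)$ is admissible, return \textsc{Reject}. Otherwise fix an admissible pair.
\item If fewer than $\nu/L^2$ episodes of rank $k$ are certified (Definition~\ref{def:cert}), or if the pair is not tame (Definition~\ref{def:Z}), return \textsc{Reject}.
\item Return \textsc{Accept} if $Z\le L^{-30}\nu$, and \textsc{Reject} otherwise.
\end{enumerate}

\end{document}
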